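# Polynomial Networks with Complex-Valued Weights Can Be Trained in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that complex-valued weights make interpolation tractable for every polynomial architecture. If a network of degree $D$ has $m$ effective parameters, a randomized algorithm fits arbitrary labels on $(1-\varepsilon)m$ generic inputs. Its running time is polynomial in the size of the network, the number of bits of accuracy, and $D^{1/\varepsilon}$. This dependence on $\varepsilon$ is necessary in general, while shallow quadratic networks allow $\varepsilon=0$. With real weights, the same task is NP-hard already for shallow quadratic networks with unit output weights.

## 1 Introduction

Loss landscapes are studied in order to learn when training can succeed. Liu [Liu21] proved that complex weights remove the spurious local minima of shallow quadratic networks whose width is at least the input dimension, and conjectured that this advantage persists in deeper networks. However, a good landscape does not bound the cost of training. The weights may escape to infinity, and progress may be exponentially slow. We therefore ask directly whether complex weights make training efficient.

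Our answer is the following.

> *Every polynomial network with complex weights can be trained in polynomial time to fit arbitrary labels on generic inputs, as long as the sample size is at most 99% of the number of effective parameters.*

Three features of this result stand out.

- The architecture is arbitrary. It may have depth, bottlenecks, convolutions, shared weights, skip connections or unnormalized attention.
- The sample size is nearly the largest possible, since beyond 100% almost no label vector is attainable. For bounded degree, 99% improves to $1-o(1)$.
- The inputs may be real, and the labels may be chosen adversarially after the inputs. The running time is polylogarithmic in both the inverse error and the inverse measure of the excluded inputs.

The algorithm takes one sample at a time and performs a random walk among the weights that fit the earlier samples. It is not gradient descent, its exponent is large, and its weights may be exponentially large. We make no claim about generalization or about non-polynomial activations.

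### 1.1 Related Work

Andoni et al. [APVZ14] used complex perturbations to escape local minima when wide shallow networks learn polynomials. Wu et al. [WZJZ21] excluded suboptimal local minima in a model with holomorphic activations, for linearly independent samples. In the regime of [Liu21], the network represents every quadratic form, so training reduces to linear regression. This reduction fails at smaller widths. In general, benign landscapes can coexist with computational hardness [FWBH26].

Real networks are NP-hard to train in the worst case [BR92]. Particular fully connected architectures can nevertheless memorize $n$ generic or random samples with $O(n)$ or $\tilde O(n)$ parameters [Bau88, BELM20, BAM22, MT24, Mad24]. These results use explicit constructions, or linearization around a suitable initialization. The number of effective parameters of polynomial networks is studied in [KTB19, FRWY24]. It determines when a complex interpolant exists for generic data, but gives no efficient way to find one.

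Work on Smale's 17th problem solves dense complex Gaussian systems in average polynomial time [BP09, Lai17], with a smoothed bound linear in the inverse noise level [BC11]. Rigid continuation handles structured equations after an independent unitary change of variables in each of them [BCL23]. Training equations lack this invariance. Moreover, their homogenizations typically have large sets of solutions at infinity, which are useless for training. We know of no earlier polynomial-time guarantee covering arbitrary architectures.

We borrow several ideas. Solving one equation at a time is standard [SVW08]. Our walk is Muller's walk on spheres [Mul56], whose planar step count was analyzed in [BB12]. Counting zeros through growth is Nevanlinna's first main theorem; see [Car86] for its Brownian form and [SZ99] for its use with random equations. Lemma 6 combines the classical dimension count for annihilating polynomials with Siegel's lemma.

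## 2 Preliminaries

The quoted results that we need beyond this section are stated in Appendix F.

### 2.1 Notations

The input domain $\mathcal X$ is $[-1,1]^d$. Theorems 2 and 3 also hold, with the same proofs, for the corresponding cube in $\mathbb C^d=\mathbb R^{2d}$. The uniform probability measure on $\mathcal X$ or its powers is $\mu$. Vectors carry the Euclidean norm. For a polynomial $p$ in $x$, we put $\|p\|=\max_{\mathcal X}|p|$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\log^+=\max(\log,0)$.

Running times count bit operations. Real inputs are read digit by digit.

### 2.2 Holomorphic functions and Brownian motion

A function on $\mathbb C^r$ is *plurisubharmonic* if it is subharmonic along holomorphic curves. An example is $\log\|\Phi\|$ for a holomorphic map $\Phi$. Bounded subharmonic functions of planar Brownian motion are submartingales.

Let $\mathcal G$ be the Green function of the disc $|z|<\rho$, normalized by $\mathcal G(0,z)=\log(\rho/|z|)$. Start a Brownian motion $z_\tau$ at $z_0$ and let $\sigma$ be its exit time. For $F\not\equiv0$ holomorphic near the closed disc, and Borel $k\ge0$,

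$$\sum_{F(z)=0}\mathcal G(z_0,z)=\mathbb E\log|F(z_\sigma)|-\log|F(z_0)|,\tag{1}$$

$$\mathbb E\int_0^\sigma k(z_\tau)\,d\tau=\frac1\pi\int_{|z|<\rho}\mathcal G(z_0,z)\,k(z)\,d\mathrm{Area}(z).\tag{2}$$

Equation (1) is the Poisson–Jensen formula.

## 3 Main Results

**Definition 1.** A *polynomial network* of size $S$ and degree $D\ge2$ is a circuit with at most $S$ nodes. It is built by addition and multiplication from integer constants, weights $\theta_1,\dots,\theta_P$, and the $d$ coordinates of an input $x$. Each node computes a polynomial in $(\theta,x)$ of degree at most $D$, whose coefficients have absolute values summing to at most $2^S$. The scalar output is $f_\theta(x)$.

The *number of effective parameters*, $\dim f$, is the maximum over $\theta$ of the dimension of the span of the functions $x\mapsto\partial f_\theta(x)/\partial\theta_j$.

For example, take a fully connected network without biases, with input and hidden widths at least two and activation $z^p$ for large $p$. Then $\dim f$ is the number of weights minus the number of hidden neurons [FRWY24]. For any network, if $n>\dim f$, the attainable label vectors lie in a proper subvariety of $\mathbb C^n$.

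**Theorem 2.** *There is a randomized algorithm with the following property. Let $f$ be as in Definition 1, let $0<\varepsilon<1$ and $b\in\mathbb N^+$, and let*

$$n\le(1-\varepsilon)\dim f.$$

*There is a set $\mathcal E\subset\mathcal X^n$ with $\mu(\mathcal E)\le2^{-b}$ such that, for every $(x_1,\dots,x_n)\notin\mathcal E$ and all labels $y_i\in\mathbb C$ with $|y_i|\le2^b$, the algorithm returns with probability at least $1/2$ weights $\theta\in\mathbb C^P$ satisfying*

$$\max_i|f_\theta(x_i)-y_i|\le2^{-b}.$$

*It uses $(SbD^{1/\varepsilon})^{O(1)}$ bit operations, with an absolute exponent.*

*Proof.* See Appendix B. ∎

For bounded $D$, the time remains polynomial at $\varepsilon=1/\log S$. Increasing $b$ shows that the theorem applies, with high probability, to an exponentially small random perturbation of any inputs.

For the model of [Liu21], we reach the exact threshold at every width.

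**Theorem 3.** *Let $1\le k\le d$ and $f_W(x)=\sum_{j=1}^k(w_j^Tx)^2$. The conclusion of Theorem 2 holds for all*

$$n\le\dim f=kd-\binom k2,$$

*with running time $(db)^{O(1)}$.*

*Proof.* See Appendix C. ∎

Over $\mathbb C$, any nonzero output weights can be absorbed into $W$. Over $\mathbb R$, with the output weights fixed as above, both theorems fail even when a solution is promised.

**Proposition 4.** *Fix $k\ge2$ and take the network of Theorem 3, with $n\le1.1d$ and labels in $\{0,1,2\}$. Suppose a randomized algorithm runs in time $(dbb')^{O(1)}$ and, for all inputs outside a set of measure $2^{-b'}$, finds with probability at least $1/2$ real weights of error at most $2^{-b}$ whenever they exist. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* See Appendix D. ∎

The dependence on $\varepsilon$ in Theorem 2 is optimal up to the constant in the exponent.

**Proposition 5.** *Let $D\ge3$, $\ell\ge2$ and $\varepsilon=1/(2\ell)$. For arbitrarily large $d$, there are a network of degree $D$ and size $O(dD)$, a sample size $n\le(1-\varepsilon)\dim f$, and labels of size $d^{O(1)}$ with the following property. For at least half of all inputs, every $\theta\in\mathbb C^P$ with error at most $1$ satisfies*

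$$\log_2\|\theta\|\ge(D-1)^{1/(2\varepsilon)-1}.$$

*Proof.* See Appendix E. ∎

## 4 Complex-Valued Weights Turn Training into a Random Walk

We describe the algorithm in exact arithmetic. Let $N=Sb\lceil D^{1/\varepsilon}\rceil$. For a large absolute constant $c_0$, put

$$B=N^{c_0},\quad U=B^2,\quad R=e^U,\quad\Lambda=B^3,\quad T_{\max}=B^{13}.$$

**Preparation.**

1. Let $r=\lceil n/(1-\varepsilon)\rceil\le\dim f$. Draw a weight vector and $r$ auxiliary inputs with coordinates uniform in $\{1,\dots,100rD\}$. Find $r$ independent columns of the Jacobian of the $r$ outputs, and fix all other weights at their drawn values. From now on $\theta\in\mathbb C^r$.
2. Draw linear forms $\lambda_1,\dots,\lambda_r$ with coefficients uniform in $\{1,\dots,100r\}$.
3. Draw $M=O(r\log D)$ test inputs $\bar x_j$ from $\mu$, and put
$$\Phi(\theta)=(1,f_\theta(\bar x_1),\dots,f_\theta(\bar x_M)),\qquad u(\theta)=\log\|\Phi(\theta)\|\ge0.$$
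4. Let $\delta=2^{-b-2}$. Round each $y_i$ to the square grid of mesh $\delta$. Add noise uniform on the disc of radius $\delta$, obtaining $\tilde y_i$.
5. Draw $\theta^{(0)}$ uniformly from the unit polydisc.

For $0\le i\le n$, define

$$G_i(\theta)=\big(f_\theta(x_1),\dots,f_\theta(x_i),\lambda_{i+1}(\theta),\dots,\lambda_r(\theta)\big),\qquad h_i=\det G_i',$$

$$Y_i=\big(\tilde y_1,\dots,\tilde y_i,\lambda_{i+1}(\theta^{(0)}),\dots,\lambda_r(\theta^{(0)})\big).$$

Stage $i$ turns a solution $\theta^{(i-1)}$ of $G_{i-1}=Y_{i-1}$ into a solution $\theta^{(i)}$ of $G_i=Y_i$. Within this stage, write $G=G_{i-1}$, $h=h_{i-1}$ and $F(\theta)=f_\theta(x_i)-\tilde y_i$.

Call $\theta$ *safe* if $\|\theta\|\le R$ and $|h(\theta)|\ge e^{-\Lambda}$. At a safe point, releasing $\lambda_i$ gives a holomorphic curve $\gamma_\theta$, defined by

$$\gamma_\theta(0)=\theta,\qquad G(\gamma_\theta(z))=G(\theta)+ze_i.$$

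We measure motion along it by

$$\Xi_\theta(\theta')=\left(\frac{\theta'-\theta}{R},\ \frac{h(\theta')}{h(\theta)}-1,\ \frac{\Phi(\theta')-\Phi(\theta)}{\|\Phi(\theta)\|}\right).$$

Let $\rho(\theta)$ be the radius of the largest disc about $0$ to which $\gamma_\theta$ extends with $\|\Xi_\theta\circ\gamma_\theta\|<1/4$.

**Stage $i$.** Draw $\beta$ uniformly from $[0,B]$ and set $\theta_0=\theta^{(i-1)}$. For $t=0,1,\dots$ do the following.

1. Give up if $\theta_t$ is unsafe or $t=T_{\max}$.
2. Choose $\rho_t\in[\rho(\theta_t)/64,\rho(\theta_t)/4]$, without looking at $\beta$ or at samples $i,\dots,n$.
3. List the zeros $z$ of $F\circ\gamma_{\theta_t}$ in $|z|<\rho_t$. Add the *mass* $\log(\rho_t/|z|)$ of each to the running total of this stage. If the total first exceeds $\beta$ at $z$, return $\theta^{(i)}=\gamma_{\theta_t}(z)$.
4. Otherwise move to $\theta_{t+1}=\gamma_{\theta_t}(\rho_t\zeta_t)$, with $\zeta_t$ uniform on the unit circle.

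We now sketch why this works. After polynomially many steps the walk must approach $h=0$ or reach large weights (Lemma 9). The first outcome is unlikely, since $\log|h|$ is a martingale. Large weights force a large network function, unless a certain polynomial $q$ is tiny (Lemma 6). This too is unlikely, since $\log|q|$ is a submartingale. So the network function grows, and by (1), growth produces zeros of the residual.

The difficulty is to repeat this $n$ times. The algorithm does not know $q$, and a badly chosen zero could make $q$ tiny. The threshold $\beta$ prevents this. The running total nearly equals a clock that does not depend on the new sample. On average over that sample, the chosen zero therefore behaves like a Brownian motion at a stopping time, and the submartingale bounds carry over to the next stage.

## A Supporting Lemmas

We write $\mathrm{poly}$ for $N^{O(1)}$. Implied constants are absolute and do not depend on $c_0$, which is chosen last. Put $\eta=1/(200n)$. On $\|\theta\|\le3R$, the maps $G_i,h_i,\Phi$, their first two derivatives, and all minors of $G_i'$ are bounded by

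$$e^{\mathrm{poly}\cdot U}\le e^{\eta\Lambda}.\tag{3}$$

**Lemma 6.** *With probability at least $0.97$, the first preparation step succeeds, the forms $\lambda_j$ are linearly independent, and there is a nonzero $q\in\mathbb Z[\theta]$ of degree at most $\mathrm{poly}$ such that, for all $\theta\in\mathbb C^r$,*

$$\log|q(\theta)|+\log^+\|\theta\|\le\mathrm{poly}\cdot\Big(1+\log^+\|f_\theta\|+\sum_{j>n}\log^+|\lambda_j(\theta)|\Big).\tag{4}$$

*Proof.* Since $r\le\dim f$, some $r\times r$ minor of the Jacobian is a nonzero polynomial, of degree at most $rD$, in the drawn weights and inputs. By the Schwartz–Zippel lemma, the first step fails with probability at most $0.01$. The same bound holds for dependence of the forms.

After the first step, the coefficients of $f_\theta$ as a polynomial in $x$ have a Jacobian of rank $r$. Hence some $r$ of them, $p_1,\dots,p_r\in\mathbb Z[\theta]$, are algebraically independent. Their own coefficients are at most $e^{\mathrm{poly}}$, and $|p_a(\theta)|\le D^{2D}\|f_\theta\|$ by (F2).

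Let $s=r-n\ge\varepsilon r$, $m=\lceil(D+1)^{r/s}\rceil\le\mathrm{poly}$ and $K=2ms$. For $0\le j\le s$, let $L_j$ be the rational span of the products

$$p^\alpha\lambda_{n+1}^{k_1}\cdots\lambda_{n+j}^{k_j},\qquad|\alpha|\le K,\quad0\le k_1,\dots,k_j<2m.$$

Call a form $\lambda$ with coefficients in $\{1,\dots,100r\}$ *tame at level $j$* if

$$\dim\sum_{k<2m}\lambda^kL_j\le m\dim L_j.$$

The elements of $L_s$ have degree at most $(D+1)K$, so

$$\dim L_s\le\binom{(D+1)K+r}{r}\le(D+1)^r\binom{K+r}{r}\le m^s\dim L_0.$$

Thus $\lambda_{n+j+1}$ is tame at level $j$ for some $j<s$. Given $\lambda_{n+1},\dots,\lambda_{n+j}$, if the forms tame at level $j$ lie in a hyperplane, then $\lambda_{n+j+1}$ is tame with probability at most $1/(100r)$. So, except with probability $0.01$, some level $j$ has $r$ linearly independent tame forms.

Let $\lambda$ be one of them. Choose a basis $b_1,\dots,b_J$ of $L_j$ among the products above; here $J\le e^{\mathrm{poly}}$. The $2mJ$ polynomials $\lambda^kb_l$ have integer coefficients at most $e^{\mathrm{poly}}$, and span a space of dimension at most $mJ$. Siegel's lemma (F1) gives integers $|c_{kl}|\le e^{\mathrm{poly}}$, not all zero, with

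$$\sum_{k<2m}q_k\lambda^k=0,\qquad q_k=\sum_lc_{kl}b_l.$$

The $b_l$ are independent, so some $q_k$ is a nonzero polynomial. Let $q_\lambda$ be the last such one. Treating $|\lambda|\le1$ and $|\lambda|>1$ separately gives, at every $\theta$,

$$|q_\lambda|\max(1,|\lambda|)\le\sum_k|q_k|\le e^{\mathrm{poly}}\max(1,\|f_\theta\|)^K\prod_{l>n}\max(1,|\lambda_l|)^{2m}.$$

Multiply these bounds over the $r$ tame forms, and put $q=\prod q_\lambda$. By Cramer's rule, $\|\theta\|$ is at most $e^{\mathrm{poly}}$ times the largest $|\lambda(\theta)|$ among them. This proves (4). ∎

**Lemma 7.** *With probability at least $0.99$, the test inputs satisfy*

$$|u(\theta)-\log(1+\|f_\theta\|)|\le\mathrm{poly}\quad\text{for all }\theta.\tag{5}$$

*Assume (5), and let $x_i$ be random with $\mu$-density at most $e^{\mathrm{poly}}$, independent of the label noise. There is $1\le A\le\mathrm{poly}$ such that, for every fixed $\theta$ and $v\ge0$,*

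$$\log|F(\theta)|\le u(\theta)+A,\qquad\mathbb P\big(\log|F(\theta)|<u(\theta)-A(1+v)\big)\le e^{-v}.\tag{6}$$

*Proof.* If $f_\theta\ne0$, the set $\{x:|f_\theta(x)|>(16d)^{-D}\|f_\theta\|\}$ has measure at least $1/2$ by (F2). It belongs to the family $\{x:|f_\theta(x)|^2>c\}$, which has $2r+1$ real parameters. By (F3), with probability at least $0.99$ the test inputs meet all these sets. This bounds $u$ from below. The upper bound is immediate.

Choose $K\le\mathrm{poly}$ so that $e^K$ bounds the density, $|\tilde y_i|$ and $1/\delta$. For $0<c<1$, we claim that

$$\mathbb P\big(|F(\theta)|\le c^2(1+\|f_\theta\|)\big)\le24d\,e^{2K}c^{1/D}.$$

If $\|f_\theta\|\le1/c$, the event puts the label noise in a disc of radius $2c$. This has probability at most $4c^2e^{2K}$. If $\|f_\theta\|>1/c$, the event implies $|f_\theta(x_i)|\le3e^Kc\|f_\theta\|$, and (F2) applies. The claim, (5) and $|F|\le\|f_\theta\|+e^K$ give (6). ∎

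**Lemma 8.** *At a safe point, $|\log\rho(\theta)|=O(\Lambda)$. A number in $[\rho(\theta)/64,\rho(\theta)/4]$ can be computed in time $\Lambda^{O(1)}$ from approximations of $\theta$, the test inputs and the earlier samples.*

*Proof.* By (3) and Cramer's rule, $\|G'(\theta)^{-1}\|\le e^{O(\Lambda)}$. Then (F4) gives $\rho(\theta)\ge e^{-O(\Lambda)}$. The identity $z=\lambda_i(\gamma_\theta(z)-\theta)$ gives $\rho(\theta)\le\mathrm{poly}\cdot R$.

Let $c_k$ be the Taylor coefficients of $\Xi_\theta\circ\gamma_\theta$. Let $m$ be a large constant multiple of $\Lambda$, and put $\alpha=\max_{1\le k\le m}\|c_k\|^{1/k}$. We show that

$$\frac1{8\alpha}\le\rho(\theta)\le\frac1\alpha.$$

The upper bound is Cauchy's estimate. For the lower bound, let $p$ be the Taylor polynomial of $\gamma_\theta$ of degree $m$. On $|z|\le1/(2\alpha)$ we have $\|p(z)-\theta\|\le R$. On that disc, the functions

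$$G(p(z))-G(\theta)-ze_i\qquad\text{and}\qquad\Xi_\theta(p(z))-\sum_{k\le m}c_kz^k$$

are bounded by $e^{O(\Lambda)}$, and both vanish to order $m+1$ at $0$. By the Schwarz lemma they are at most $4^{-m}e^{O(\Lambda)}$ on $|z|\le1/(8\alpha)$.

On this smaller disc, $\|\sum_{k\le m} c_kz^k\|\le1/7$. Hence $\|\Xi_\theta(p(z))\|\le1/6$ and $|h(p(z))|\ge e^{-\Lambda}/2$. By (F4), Newton's method corrects $p$ to a holomorphic solution within distance $4^{-m}e^{O(\Lambda)}$. This solution extends $\gamma_\theta$ and satisfies $\|\Xi_\theta\|<1/4$.

It remains to output a number in $[1/(64\alpha),1/(32\alpha)]$. Each Taylor coefficient of $\gamma_\theta$ solves a linear system with matrix $G'(\theta)$. Its right side is obtained by running the circuit on the series found so far. The $k$-th coefficient is a polynomial of degree at most $k\cdot\mathrm{poly}$ in $\theta$ and the inputs, divided by $h(\theta)^{2k-1}$. Exact arithmetic on rational approximations therefore uses polynomially many bits. A division-free determinant algorithm then expands $h\circ\gamma_\theta$. By Cauchy's estimate, the $c_k$ are locally $e^{O(m\Lambda)}$-Lipschitz in the data, so $O(\Lambda^2)$ digits suffice. ∎

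**Lemma 9.** *Run the walk from a safe point, ignoring zeros and the time limit. It reaches an unsafe point after $O(\Lambda^4)$ steps in expectation.*

*Proof.* Divide the walk into phases. A phase starts at a safe point $\theta^*$. It ends when the walk is unsafe or $\|\Xi_{\theta^*}(\theta_t)\|>1/4$. Put $\Omega=\{\|\Xi_{\theta^*}\|<3/4\}$.

*Length of a phase.* Let $\Delta(\theta)$ be the radius of the largest disc on which $\gamma_\theta$ extends with values in $\Omega$. Let $\theta$ be a point from which a step of the phase is taken. The three blocks of $\Xi_{\theta^*}-\Xi_{\theta^*}(\theta)$ are those of $\Xi_\theta$, multiplied by scalars of modulus in $[3/4,5/4]$. This gives $\rho(\theta)\le\Delta(\theta)$. It also gives $\|\Xi_\theta\|\le4/3$ on $\Omega$, so $\Delta(\theta)\le6\rho(\theta)$ by the Schwarz lemma. Thus the step radius lies in $[\Delta(\theta)/384,\Delta(\theta)/4]$.

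By compactness, there is a point $a$ with $|a|=\Delta(\theta)$ across which $\gamma_\theta$ has no continuation with values in $\Omega$. Consequently $\Delta(\gamma_\theta(z))\le|z-a|$. Choose $K=e^{O(\Lambda)}$ with $K\ge2\sup_\Omega\Delta$, and put $L=\log(K/\Delta)$. Then

$$L(\gamma_\theta(z))\ge L(\theta)-\log|1-z/a|\ge0.$$

On $|z|=\rho_t$, the function $\log|1-z/a|$ has mean zero and variance at least $\rho_t^2/(2|a|^2)$. So each step raises $L^2$ by at least an absolute constant in expectation. Lemma 8 gives $L=O(\Lambda)$ during the phase. This includes its endpoint, because one step reduces $\Delta$ by at most a quarter. The expected length of a phase is therefore $O(\Lambda^2)$.

*Number of phases.* Put $\Pi=\|\theta\|^2/R^2+\log^2|h|+u+u^2$. Along any holomorphic curve in $\Omega$,

$$\partial\bar\partial\log^2|h|=\frac{|h'|^2}{2|h|^2},\qquad\partial\bar\partial(u+u^2)\ge\partial\bar\partial u+2|\partial u|^2=\frac{\|\Phi'\|^2}{2\|\Phi\|^2}.$$

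On $\Omega$, both $|h|$ and $\|\Phi\|$ are at most $7/4$ times their values at $\theta^*$. Hence $\Pi-\frac18\|\Xi_{\theta^*}\|^2$ is plurisubharmonic on $\Omega$. The expected increase of $\Pi$ during a phase is thus at least $1/128$ times the probability that another phase follows. Since $0\le\Pi=O(\Lambda^2)$ throughout the walk, the expected number of phases is $O(\Lambda^2)$. ∎

## B Proof of Theorem 2

**Step 1: Reducing to random inputs.** The algorithm depends on the labels only through their rounded values. There are at most $2^{12nb}$ rounded label vectors. For each of them, let $\mathcal E_y$ be the set of inputs on which the algorithm achieves error at most $3\delta$ against $y$ with probability less than $1/2$. It suffices to show that $\mu(\mathcal E_y)\le\kappa:=2^{-13nb}$.

Suppose not. Put $\mathcal E_n=\mathcal E_y$. Let $\mathcal E_{i-1}$ consist of the tuples $(x_1,\dots,x_{i-1})$ over which the section of $\mathcal E_i$ has measure at least $\kappa/n$. Then $\mu(\mathcal E_{i-1})\ge\mu(\mathcal E_i)-\kappa/n$, so $\mu(\mathcal E_1)\ge\kappa/n$.

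Draw $x_1$ uniformly from $\mathcal E_1$, and each later $x_i$ uniformly from the corresponding section of $\mathcal E_i$. The resulting tuple lies in $\mathcal E_y$. Each $x_i$ has conditional density at most $n/\kappa\le e^{\mathrm{poly}}$. We obtain a contradiction by showing that the algorithm succeeds on these inputs with probability greater than $1/2$.

**Step 2: A potential.** Condition on the conclusion of Lemma 6 and on (5). Together they have probability at least $0.96$. The forms $\lambda_j$ with $j>n$ keep their initial values throughout the algorithm. On this affine subspace, (4) and (5) give $\Gamma\le\mathrm{poly}$ such that

$$H(\theta):=\Gamma(1+u(\theta))-\log|q(\theta)|\ge\log^+\|\theta\|.\tag{7}$$

Put $g=\min(1,H/(\eta U))$. If the algorithm has given up, set $g(\theta^{(i)})=1$.

For a univariate polynomial of degree $k$ with leading coefficient $c$, formula (1) shows that the mean of its log-modulus on the unit disc is at least $\log|c|-k/2$. Applying this to one variable at a time gives $\mathbb E\log|q(\theta^{(0)})|\ge-\deg(q)/2$. Hence $\mathbb EH(\theta^{(0)})\le\mathrm{poly}$, and

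$$\mathbb Eg(\theta^{(0)})\le\eta.\tag{8}$$

In Steps 3–5, we condition on the history before stage $i$ and assume

$$g(\theta_0)<1,\qquad|h(\theta_0)|\ge e^{-\eta\Lambda}.\tag{9}$$

In particular, $\theta_0$ is safe. We will prove

$$\mathbb Eg(\theta^{(i)})\le g(\theta_0)+8\eta.\tag{10}$$

**Step 3: A clock independent of the sample.** For the analysis, continue the walk after a zero has been selected. The walk is then independent of $\xi=(x_i,\tilde y_i)$ and of $\beta$.

Generate step $t$ by running planar Brownian motion from $0$ until it exits $|z|<\rho_t$, and applying $\gamma_{\theta_t}$. Concatenation gives a continuous process $Z_\tau$ and stopping times $\tau_t$ with $Z_{\tau_t}=\theta_t$.

Put $\phi=\log|F|$ and $\bar\phi(\theta)=\mathbb E_\xi\phi(\theta)$. By (6),

$$u-2A\le\bar\phi\le u+A.\tag{11}$$

On each disc of the walk, $u$ oscillates by less than $1$. So $\bar\phi$ oscillates by at most $4A$. Define

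$$\omega(\theta)=\delta^{-2}\,\mathbb E_{x_i}\Big[|(F\circ\gamma_\theta)'(0)|^2\,\mathbf 1\{|f_\theta(x_i)-y_i|<\delta\}\Big],$$

$$a(\tau)=\int_0^\tau\omega(Z_{\tau'})\,d\tau',\qquad a_t=a(\tau_t).$$

By the area formula, applied to the uniform label noise, the expected density of zeros of $F\circ\gamma_{\theta_t}$ is $\omega(\gamma_{\theta_t}(z))/\pi$. Therefore (2) gives, for Borel $k\ge0$,

$$\mathbb E_\xi\sum_{\text{zeros in disc }t}\log\frac{\rho_t}{|z|}\;k(\gamma_{\theta_t}(z))=\mathbb E\Big[\int_{\tau_t}^{\tau_{t+1}}k(Z_\tau)\,da(\tau)\,\Big|\,Z_{[0,\tau_t]}\Big].\tag{12}$$

Taking $k=1$ and using (1) shows that $\bar\phi(\theta_t)-a_t$ is a martingale.

The same computation from an arbitrary point of the disc bounds the expected remaining increase of $a$ by the oscillation of $\bar\phi$, hence by $4A$. Write the square of this increase as $2\int(a_{t+1}-a(\tau))\,da(\tau)$. The Markov property then bounds its second moment by $8A$ times its mean.

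Let $T$ be the first $t$ such that $\theta_t$ is unsafe, $t=T_{\max}$, or $a_t\ge B$. It is independent of $\xi$ and $\beta$. The strong Markov property at the time when $a$ reaches $B$ gives

$$\mathbb E(a_T-B)^+\le4A,\qquad\|a_T\|_2\le B+6A\le2B.\tag{13}$$

By (11), $\mathbb Eu(\theta_T)\le u(\theta_0)+3A+\mathbb Ea_T\le u(\theta_0)+2B$. Up to time $\tau_T$, the processes $u(Z)$ and $\max(\log|q(Z)|,-K)$ are bounded submartingales, for any $K$. Letting $K\to\infty$, we get for every stopping time $\sigma\le\tau_T$

$$\mathbb EH(Z_\sigma)\le H(\theta_0)+2\Gamma B\le H(\theta_0)+\eta^2U.\tag{14}$$

There are three ways to stop before the clock reaches $B$.

- By (7), (9) and (14), $\mathbb P(\|\theta_T\|>R)\le2\eta$.
- The process $\eta\Lambda-\log|h(\theta_t)|$ is a nonnegative martingale starting at a value at most $2\eta\Lambda$. So $\mathbb P(|h(\theta_T)|<e^{-\Lambda})\le2\eta$.
- By Lemma 9, $\mathbb P(T=T_{\max})\le\eta$.

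Hence

$$\mathbb P(a_T<B)\le5\eta.\tag{15}$$

**Step 4: The running total follows the clock.** Let $C_t$ be the total mass of the zeros in discs $0,\dots,t-1$. Put

$$V_t=C_t-a_t,\qquad E_t=\phi(\theta_t)-\bar\phi(\theta_t),\qquad E^*=\max_{t\le T}|E_t|.$$

Conditioning on the path, (6) and a union bound give $\|E^*\|_2=O(A\log T_{\max})$.

Enlarge the filtration by revealing $\xi$ at time zero. By (1), $\phi(\theta_t)-C_t$ is a martingale. Hence so is $V_t-E_t$. With $\Delta V_t=V_{t+1}-V_t$, we have

$$V_T^2=\sum_{t<T}\big[2(V_T-V_{t+1})\Delta V_t+(\Delta V_t)^2\big].$$

In expectation, optional stopping lets us replace $V_T-V_{t+1}$ by $E_T-E_{t+1}$. Since $C$ and $a$ are nondecreasing,

$$\mathbb EV_T^2\le4\,\mathbb E[E^*(C_T+a_T)]+\mathbb E\sum_{t<T}\big[(\Delta C_t)^2+(\Delta a_t)^2\big].$$

By (1), (6) and (11), $\Delta C_t\le4A+E^*$. By Step 3, $\mathbb E\sum_{t<T}(\Delta a_t)^2\le8A\,\mathbb Ea_T$. Put $A'=\|5E^*+8A\|_2$. Cauchy–Schwarz and (13) give

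$$\|V_T\|_2^2\le A'\|C_T+a_T\|_2\le A'(\|V_T\|_2+4B).$$

Since $A'\le c_0\cdot\mathrm{poly}$, we conclude for large $c_0$ that

$$\|C_T-a_T\|_2\le A'+2\sqrt{A'B}\le\eta B.\tag{16}$$

**Step 5: The selected zero.** By (15) and (16),

$$\mathbb P(\beta\ge C_T)=\frac{\mathbb E(B-C_T)^+}{B}\le6\eta.$$

If $\beta<C_T$, the stage returns a zero from a disc $t<T$. Given the path and $\xi$, each zero is selected with probability at most its mass divided by $B$. So (12) gives

$$\mathbb Eg(\theta^{(i)})\le6\eta+\frac1B\,\mathbb E\int_0^{\tau_T}g(Z_\tau)\,da(\tau).$$

For $0\le c\le B$, let $\sigma_c$ be the earlier of $\tau_T$ and the first time at which $a=c$. The last integral is at most $\int_0^Bg(Z_{\sigma_c})\,dc+(a_T-B)^+$. By (9) and (14), $\mathbb Eg(Z_{\sigma_c})\le g(\theta_0)+\eta$. By (13), $\mathbb E(a_T-B)^+\le\eta B$. This proves (10).

**Step 6: All stages.** Let $\mathcal S_i$ be the event that every solution of $G_i=Y_i$ with $\|\theta\|\le2R$ has $|h_i|\ge e^{-\eta\Lambda}$. Given the inputs, $Y_i$ has Lebesgue density at most $e^{\mathrm{poly}}$. The real Jacobian of $G_i$ is $|h_i|^2$, so the image of $\{\|\theta\|\le2R,\ |h_i|<e^{-\eta\Lambda}\}$ has volume at most $e^{-2\eta\Lambda}(4R)^{2r}$. Thus $\mathcal S_i$ fails with probability at most $\eta$.

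Every returned point has norm at most $2R$. On $\mathcal S_{i-1}$, either (9) holds or $g(\theta^{(i-1)})=1$. In the latter case (10) is trivial. Therefore

$$\mathbb Eg(\theta^{(i)})\le\mathbb Eg(\theta^{(i-1)})+9\eta.$$

By (8), the algorithm gives up with probability at most $(9n+1)\eta$. Including the preparation, all stages finish and all $\mathcal S_i$ hold with probability at least $0.96-12n\eta=0.9$.

**Step 7: Finite precision.** We simulate the exact process on this event, generating random reals digit by digit. The simulation need not test safety; it is cut off after a fixed polynomial time. By (6) and a union bound, we may also assume $|F(\theta_t)|\ge e^{-\Lambda}$ at every step, losing probability at most $0.01$.

Each $\theta_t$ solves $G(\theta)=Y_{i-1}+(\sum_{j<t}\rho_j\zeta_j)e_i$, and the right side is known to any precision. By (F4), an approximation within $e^{-C\Lambda}$, for a large constant $C$, can be refined to any precision in polynomial time. Since $\rho_t\le\rho(\theta_t)/4$, a Taylor polynomial of degree $O(\Lambda)$ supplies such an approximation of $\theta_{t+1}$. Thus errors do not accumulate. We take the radii of the exact process to be those computed by Lemma 8, which do not depend on $\beta$ or on the current or later samples.

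To list the zeros, put $Q(z)=F(\gamma_{\theta_t}(\rho_tz))$. It is holomorphic and bounded by $e^{O(\Lambda)}$ on $|z|<4$, and $|Q(0)|\ge e^{-\Lambda}$. By (1), it has $O(\Lambda)$ zeros in $|z|\le3$. On $\mathcal S_i$, each satisfies $|Q'|=\rho_t|h_i/h_{i-1}|\ge e^{-O(\Lambda)}$. So these zeros are at distance at least $e^{-O(\Lambda)}$ from each other, and also from $0$.

Divide $Q$ by the Blaschke product of its zeros in $|z|<3$ and apply Harnack's inequality. This gives $|Q(z)|\ge e^{-O(\Lambda^2)}$ whenever $|z|\le2$ and $z$ is at distance at least $e^{-C\Lambda}$ from the zeros. By Rouché's theorem, a Taylor approximation of degree and precision $O(\Lambda^2)$ has exactly one zero within $e^{-C\Lambda}$ of each zero of $Q$ in $|z|\le3/2$. It has no other zeros in the unit disc. These zeros can be computed by (F5).

We thus obtain each mass $\log^+(1/|z|)$ within $e^{-\Lambda}$. The exact process may list the zeros in the same order as the simulation. The two then select different zeros only if $\beta$ is within $\Lambda^{O(1)}e^{-\Lambda}$ of one of $\Lambda^{O(1)}$ partial sums. Over all stages, this has probability at most $0.01$. On $\mathcal S_i$, Newton's method for $G_i=Y_i$ refines the selected point to any precision.

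Finally, round $\theta^{(n)}$ so that the outputs change by at most $\delta$. The error against the rounded labels is at most $2\delta$. The success probability is at least $0.88$, and the time is $\Lambda^{O(1)}$. This contradicts the assumption of Step 1 and proves the theorem. ∎

## C Proof of Theorem 3

The network represents the quadratic forms of rank at most $k$, which form a variety of dimension $r=kd-\binom k2$. Replace the first preparation step by setting $W_{jl}=0$ for $l<j$, which leaves $r$ weights. Take $N=2db$.

The gap between $n$ and $r$ was used only to obtain (4). We prove (4) directly. Write $f_W(x)=x^TQx$ with $Q=W^TW$, and put

$$q_j=W_{jj}\prod_{a<j}W_{aa}^2,\qquad1\le j\le k.$$

For $l\ge j$, the minor of $Q$ with rows $1,\dots,j$ and columns $1,\dots,j-1,l$ equals $q_jW_{jl}$. Also, $q_j^2$ is the product of the leading principal minors of orders $j-1$ and $j$. Hence

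$$|q_j|\max\big(1,\max_l|W_{jl}|\big)\le k!\,\max\big(1,\max_{a,l}|Q_{al}|\big)^k.$$

By (F2), the entries of $Q$ are $O(\|f_W\|)$. Multiplying over $j$ gives (4) with $q=\prod_jq_j$. The rest of Appendices A and B applies for every $n\le r$. ∎

## D Proof of Proposition 4

We reduce from Partition, as is customary for rank-constrained Gram matrices (see [ELV13]). Let $a_1,\dots,a_m$ be positive integers with maximum $a$. Put $m'=m+k-1$ and $d=10(km'+1)$. Consider these samples:

- $e_j$ with label $1$, for $j\le d$;
- $e_j+e_l$ with label $2$, for $j<l$ and $m<l\le m'$;
- $a^{-1}\sum_{j\le m}a_je_j$ with label $0$.

There are at most $1.1d$ of them. Let $\tau=2^{-b}$, where $b$ is a large multiple of $\log(ad)$. Replace each input by a uniform point of $\mathcal X$ within $\ell_\infty$ distance $\tau^2$ of it. For a suitable $b'=O(ndb)$, the perturbed tuple avoids the exceptional set with probability at least $1/2$.

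For real $W$, we have $f_W(x)=\|Wx\|^2$. Let $c_j$ be the columns of $W$. If $\sum\pm a_j=0$, take $c_j=\pm e_1$ with these signs for $j\le m$. Take $c_{m+1},\dots,c_{m'}$ to be $e_2,\dots,e_k$, and all other columns to be $e_1$. This fits the perturbed samples within $\tau$.

Conversely, suppose $W$ fits them within $\tau$. The first $d$ samples bound its Frobenius norm by $O(\sqrt d)$, so it fits the unperturbed samples within $2\tau$. Up to $O(\tau)$, all columns are then unit vectors, and $c_{m+1},\dots,c_{m'}$ are orthogonal to each other and to $c_1,\dots,c_m$. Hence $c_j=\pm e+O_k(\tau)$ for $j\le m$, with a common unit vector $e$. The last sample gives

$$\Big|\sum\pm a_j\Big|\le a\sqrt{2\tau}+O_k(am\tau)<1.$$

So the signs form a partition, which can be checked. This puts Partition in RP. ∎

## E Proof of Proposition 5

Let $p=D-1$, $s\ge2$ and $d=s\ell$. Index the weights by $c\le s$ and $j\le\ell$, and define

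$$w_{c,1}=\theta_{c,1},\qquad w_{c,j+1}=\theta_{c,j+1}-\theta_{c,j}^p,\qquad f_\theta(x)=w(\theta)^Tx.$$

The map $\theta\mapsto w$ has Jacobian determinant $1$, so $\dim f=d$. Take $n=d-s+1\le(1-\varepsilon)d$ and the labels $(0,\dots,0,d^C)$, where $C$ is a large constant.

Restrict the first $d-s$ inputs to the coordinates with $j\ge2$. In the resulting square matrix, each row is within distance $v$ of the span of the others with probability at most $d^{O(1)}v$. So the inverse has norm $d^{O(1)}$ with probability at least $1/2$.

Assume this, and let $\theta$ have error at most $1$. Put $t=\max_c|\theta_{c,1}|$. The first $d-s$ samples give $\|w\|_\infty\le K(1+t)$, where $1\le K\le d^{O(1)}$. The last sample forces $t\ge4K$ when $C$ is large. Thus $\|w\|_\infty\le t^2/2$.

Fix $c$ with $|\theta_{c,1}|=t$. By induction, $|\theta_{c,j+1}|\ge|\theta_{c,j}|^p/2\ge t$. Hence $|\theta_{c,j+1}|/2\ge(|\theta_{c,j}|/2)^p$, and $|\theta_{c,\ell}|\ge2^{p^{\ell-1}}$. ∎

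## F Additional Preliminaries

**(F1) Siegel's lemma.** Consider at most $J$ homogeneous linear equations in $2J$ unknowns, with integer coefficients of modulus at most $K\ge1$. They have a nonzero integer solution with entries of modulus at most $2JK$.

**(F2) Remez and Markov inequalities.** For a nonzero polynomial $p$ of degree at most $D$ and $v>0$,

$$\mu\{x:|p(x)|\le v\|p\|\}\le8d\,v^{1/D}.$$

This follows from [BG73] on a cube of real dimension at most $2d$, applied to the real part of a unimodular multiple of $p$. Iterating Markov's inequality $\|\partial_jp\|\le D^2\|p\|$ bounds every coefficient of $p$ by $D^{2D}\|p\|$.

**(F3) Hitting sets.** A family of sets defined by one polynomial inequality, of degree at most $2D$ in $m$ real parameters, has VC dimension $O(m\log D)$ [GJ95]. With probability at least $0.99$, a sample of $O(m\log D)$ independent points meets every member of measure at least $1/2$ [BEHW89].

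**(F4) Newton–Kantorovich theorem.** Let $K\ge1$, and let $G$ be holomorphic with $\|G''\|\le K$ on the unit ball about $\theta$. Suppose $\|G'(\theta)^{-1}\|\le K$ and $\|G(\theta)-Y\|\le1/(4K^3)$. Then Newton's method from $\theta$ converges quadratically to a solution of $G=Y$ within distance $2K\|G(\theta)-Y\|$. The convergence is uniform, so the limit is holomorphic in $(\theta,Y)$.

**(F5) Univariate roots.** All roots of a polynomial with Gaussian rational coefficients can be approximated within $2^{-m}$ in time polynomial in $m$, the degree and the coefficient length [Pan02].
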